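# A Short Calculus Proof of the Limitation on Parameter Dimension for Estimation with Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Blum, Kaplan and Lu showed that a quantized estimation system fails in two ways once the parameter dimension exceeds a threshold, the inestimable dimension for quantized data (IDQD). The Fisher information matrix is singular everywhere, and every nonempty open set of parameters contains infinitely many nonidentifiable points. The second conclusion assumes only continuity, and its original proof rests on Brouwer's invariance of domain theorem. This paper proves both conclusions under the original assumptions, using multivariable calculus and polynomial approximation. Each comes down to the fact that a differentiable map which factors through $\mathbb R^n$ has a Jacobian matrix of rank at most $n$. No fixed point theorem, degree theory, triangulation or dimension theory is used. The same proof covers the three refined forms of the IDQD.

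**Index Terms.** Quantization, distributed parameter estimation, identifiability, Fisher information matrix, invariance of dimension.

## I. Introduction

In many sensing systems, each sensor reports one of finitely many symbols to a fusion center, which must estimate a vector parameter from the reports. Their distribution is described by finitely many probabilities, so one expects a limit on the number of parameters that can be recovered.

Zhang, Blum, Kaplan and Lu [1] established this limit for two criteria. The *information-regularity condition* asks that the Fisher information matrix (FIM) be nonsingular. The *identifiability condition* asks that different parameters produce different distributions of the data. Their main result, Theorems 1 and 2 of [1], is that both conditions fail when the parameter dimension exceeds the IDQD.

The statement about the FIM is linear algebra. The difficulty lies in identifiability, where the probabilities are only assumed continuous and may be nowhere differentiable. In [1], this difficulty is passed to the invariance of domain theorem, which is quoted from algebraic topology. Here it is resolved by a direct computation.

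### A. Summary of Results

1) The rank of the FIM is bounded by the IDQD through one application of the chain rule.

2) Nonidentifiability is reduced to the same rank bound. An injective map on a cube sends opposite faces to disjoint sets. Unlike injectivity, this property survives uniform approximation, so the map can be replaced by a polynomial one. From it we build a smooth map whose Jacobian determinant is zero by the chain rule, yet has integral one by the fundamental theorem of calculus.

3) The proof finds two indistinguishable parameters on the boundary of every cube in the parameter space. It therefore gives uncountably many nonidentifiable points in every nonempty open set.

4) The refinements in Theorems 3–5 of [1] follow with no change to the argument.

### B. Related Work

The link between the FIM and local identifiability goes back to Rothenberg [2], whose smoothness and constant rank hypotheses are not available here. Under continuity alone, the identifiability theorem of [1] is equivalent to the statement that no nonempty open subset of $\mathbb R^d$ maps continuously and injectively into $\mathbb R^n$ when $n<d$ (see Section IV-B). This is a form of Brouwer's invariance of dimension [3], so the elementary proofs of that theorem are the right comparison.

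One group of such proofs uses Sperner's lemma [4], [5]. The shortest complete account known to us is that of Müger [6], which takes about four pages. A second group follows Kulpa [7], as in the exposition of Tao [8], and starts from the Poincaré–Miranda theorem or the Brouwer fixed point theorem. The statement also follows at once from the Borsuk–Ulam theorem [9], which then carries the whole difficulty.

The ingredients of our proof are classical. Integrating a vanishing Jacobian determinant is the standard analytic way to show that a ball does not retract onto its boundary. See Kannai [10], the account by Carbery [11] of an argument attributed to Lima, and the survey by Mawhin [12]. Lemma 1 below is the cubical form of that computation. Detecting dimension by pairs of disjoint closed sets, such as opposite faces, goes back to Eilenberg and Otto [13] and is used in [6]. Building a map from one function per pair of opposite faces is familiar from the proof of Besicovitch's inequality [14]. The statement of Lemma 2 is also known: Dybowski and Górka [15] prove combinatorially that a level set even contains a connected set joining two opposite faces.

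Our contribution is the short route between these ingredients. The images of the faces are separated by smooth functions on the *target* space, so that the chain rule alone makes the determinant vanish. We have not found this proof in the literature.

### C. Notation and Organization

Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\partial_k$ is the partial derivative in the $k$-th variable. Smooth means infinitely differentiable. The unit cube and its faces are
$$Q=[0,1]^d,\qquad F_i^b=\{\mathbf t\in Q: t_i=b\},\quad 1\le i\le d,\ \ b\in\{0,1\}.$$
Beyond basic calculus and compactness, we use only the Weierstrass approximation theorem: every continuous real function on $Q$ is a uniform limit of polynomials.

Section II recalls the model. Sections III and IV treat the two criteria, Section V treats the refinements, and Section VI concludes. Complete proofs are in the appendices.

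## II. System Model and Inestimable Dimension for Quantized Data

We use the model of [1]. There are $N$ sensors with independent observations $\mathbf x_1,\dots,\mathbf x_N$, whose distributions depend on $\boldsymbol\theta\in\boldsymbol\Theta\subset\mathbb R^D$. Dependent sensors are handled by merging them into one. Sensor $j$ splits $\mathbf x_j$ into subvectors $\mathbf x_{j1},\dots,\mathbf x_{jL_j}$, and a measurable quantizer maps $\mathbf x_{jl}$ to a symbol $u_{jl}\in\{1,\dots,R_{jl}\}$. The distributions and the quantization regions are otherwise arbitrary.

The report $\mathbf u_j=[u_{j1},\dots,u_{jL_j}]^T$ lies in a set $\mathcal S_j$ with $\prod_l R_{jl}$ elements. The *cell probabilities*
$$q_j^{(\mathbf s)}(\boldsymbol\theta)=\Pr(\mathbf u_j=\mathbf s\mid\boldsymbol\theta),\qquad \mathbf s\in\mathcal S_j,$$
determine the distribution of the full data $\mathbf u=(\mathbf u_1,\dots,\mathbf u_N)$ through
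$$\Pr(\mathbf u\mid\boldsymbol\theta)=\prod_{j=1}^N q_j^{(\mathbf u_j)}(\boldsymbol\theta).\tag{1}$$

**Definition 1 (IDQD [1]).** The IDQD of the system is
$$\lambda=\sum_{j=1}^N\Big(\prod_{l=1}^{L_j}R_{jl}-1\Big).$$

Discard one cell probability at each sensor, and list those remaining in a vector $\boldsymbol\Psi(\boldsymbol\theta)\in\mathbb R^\lambda$. Each discarded probability is one minus the sum of the others at its sensor. Hence $\boldsymbol\Psi$ has the following two properties, which are all that the proofs use.

- **(P1)** Each entry of $\boldsymbol\Psi$ is a sum of one or more cell probabilities.
- **(P2)** Each cell probability is a polynomial in the entries of $\boldsymbol\Psi$, with coefficients independent of $\boldsymbol\theta$.

## III. IDQD and Information-Regularity Condition

The assumptions are those of [1].

**Assumption 1.** The set $\boldsymbol\Theta$ has nonempty interior in $\mathbb R^D$.

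**Assumption 2.** Every cell probability is twice differentiable on $\boldsymbol\Theta$.

As in [1], Assumption 2 is understood to allow identities among the cell probabilities to be differentiated at every point of $\boldsymbol\Theta$. The FIM is
$$\mathbf J(\boldsymbol\theta)=\sum_{j=1}^N\sum_{\mathbf s\in\mathcal S_j}\frac{\nabla q_j^{(\mathbf s)}(\boldsymbol\theta)\,\nabla q_j^{(\mathbf s)}(\boldsymbol\theta)^T}{q_j^{(\mathbf s)}(\boldsymbol\theta)},\tag{2}$$
where cells of probability zero are omitted.

**Theorem 1 ([1, Theorem 1]).** Let Assumptions 1 and 2 hold. If $D>\lambda$, then $\mathbf J(\boldsymbol\theta)$ is singular for every $\boldsymbol\theta\in\boldsymbol\Theta$.

*Proof:* See Appendix A.

This half of the result was already elementary in [1]. Its proof is included for completeness, in a form that also covers Section V.

## IV. IDQD and Identifiability Condition

### A. Nonidentifiability of the Vector Parameter Space

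**Definition 2 (Identifiability [1], [2]).** Distinct points $\boldsymbol\theta,\boldsymbol\theta'\in\boldsymbol\Theta$ are *observationally equivalent* if they give $\mathbf u$ the same distribution. A point is *identifiable* if no other point is observationally equivalent to it. The space $\boldsymbol\Theta$ is identifiable if all its points are.

Differentiability is now replaced by a weaker requirement.

**Assumption 3.** Every cell probability is continuous on $\boldsymbol\Theta$.

We begin with a calculus identity.

**Lemma 1.** Let $d\ge1$, and let $g_1,\dots,g_d:\mathbb R^d\to\mathbb R$ be smooth. Suppose that $g_i=0$ on $F_i^0$ and $g_i=1$ on $F_i^1$ for every $i$. Then
$$\int_Q\det[\partial_k g_i]_{i,k=1}^d\;d\mathbf t=1.\tag{3}$$

*Proof:* See Appendix B.

The case $d=2$ shows the mechanism. The determinant equals $\partial_1(g_1\partial_2g_2)-\partial_2(g_1\partial_1g_2)$, so its integral is a sum of four edge integrals. Three of them vanish, and the fourth is $\int_0^1\partial_2g_2(1,t)\,dt=1$.

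The identity has the following consequence for maps that are merely continuous.

**Lemma 2.** Let $0\le n<d$, and let $\mathbf f:Q\to\mathbb R^n$ be continuous. Then $\mathbf f(F_i^0)\cap\mathbf f(F_i^1)\neq\emptyset$ for some $i$.

*Proof:* See Appendix C.

Applying Lemma 2 to $\boldsymbol\Psi$ gives the main theorem.

**Theorem 2 (cf. [1, Theorem 2]).** Let Assumptions 1 and 3 hold. If $D>\lambda$, then $\boldsymbol\Theta$ is not identifiable. Moreover, every nonempty set $\mathcal U\subset\boldsymbol\Theta$ that is open in $\mathbb R^D$ contains uncountably many nonidentifiable points.

*Proof:* See Appendix D.

### B. Remarks on the Proof

*1) Every proof of Theorem 2 proves invariance of dimension.* Let $\mathbf f$ be a continuous map from a nonempty open set $\boldsymbol\Theta\subset\mathbb R^D$ into $\mathbb R^n$, where $1\le n<D$. Take $n$ sensors, and let sensor $j$ report the sign of a Gaussian observation with mean $f_j(\boldsymbol\theta)$ and unit variance. Then $\lambda=n$, and two distinct points are observationally equivalent exactly when $\mathbf f$ takes the same value at both. Theorem 2 therefore implies that $\mathbf f$ is not injective. So the statistical setting offers no way around this topological fact.

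*2) Comparison with earlier proofs.* The table lists the steps by which each route reaches that fact.

| Route | Result to be proved first | Remaining steps |
|---|---|---|
| [1] | Invariance of domain | Pad the map with zeros |
| [9] | Borsuk–Ulam theorem | Restrict the map to a sphere |
| [6] | Cubical Sperner lemma, by a triangulation and a parity count | Pass to the limit for closed covers; construct separators with empty intersection |
| [7], [8] | Poincaré–Miranda or Brouwer theorem | Show that the inverse is continuous; extend it; approximate it; avoid a null set by a perturbation |
| This paper | Identity (3) | Approximate; compose with cutoff functions; apply the chain rule |

The closest comparison is with the fourth route, when the fixed point theorem is proved by calculus as in [10], [11]. That preliminary proof already needs a Jacobian integral, a smoothing step and an auxiliary map, namely a retraction. Our entire proof consists of a Jacobian integral, a smoothing step and an auxiliary map. Thus it costs about as much as the preliminary result alone, and the second stage of that route disappears.

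## V. IDQD with Additional Assumptions

In [1], the threshold $\lambda$ is lowered in three situations.

**(a) Repeated sensors.** The sensors are grouped into classes, and members of a class share a statistical model and a sequence of quantizers. With $\mathcal R$ containing one sensor from each class, put
$$\lambda'=\sum_{j\in\mathcal R}\Big(\prod_{l=1}^{L_j}R_{jl}-1\Big).$$

**(b) Independent subvectors.** All the subvectors $\mathbf x_{jl}$ are independent. Put
$$\lambda'=\sum_{j=1}^N\sum_{l=1}^{L_j}(R_{jl}-1).$$

**(c) Independent and repeated subvectors.** The subvectors are independent and are grouped into classes whose members share a statistical model and a quantizer. With $\mathcal R$ containing one pair $(j,l)$ from each class, put
$$\lambda'=\sum_{(j,l)\in\mathcal R}(R_{jl}-1).$$

**Theorem 3 (cf. [1, Theorems 3–5]).** In each of the cases (a), (b) and (c), Theorems 1 and 2 hold with $\lambda'$ in place of $\lambda$.

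*Proof:* See Appendix E.

## VI. Conclusion

The distribution of the quantized data depends on the parameter only through $\lambda$ numbers. When $D>\lambda$, the chain rule makes the FIM singular. After a polynomial approximation, the same rule and the identity (3) force two parameters on opposite faces of any cube to be observationally equivalent. This proves the limitation of [1] and its refinements at full strength, by calculus alone.

## Appendix A: Proof of Theorem 1

Fix $\boldsymbol\theta$. By (P1), $\boldsymbol\Psi$ is differentiable. Its Jacobian matrix at $\boldsymbol\theta$ has $\lambda$ rows and $D>\lambda$ columns, so it annihilates some $\mathbf v\ne\mathbf 0$. By (P2) and the chain rule, $\nabla q_j^{(\mathbf s)}(\boldsymbol\theta)^T\mathbf v=0$ for all $j$ and $\mathbf s$. Then (2) gives $\mathbf J(\boldsymbol\theta)\mathbf v=\mathbf 0$. ∎

## Appendix B: Proof of Lemma 1

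We use induction on $d$. The case $d=1$ is the fundamental theorem of calculus. Let $d\ge2$, and for each permutation $\sigma$ of $\{1,\dots,d\}$ put
$$h_\sigma=g_1\prod_{i=2}^d\partial_{\sigma(i)}g_i .$$
Then
$$\det[\partial_kg_i]=\sum_\sigma\operatorname{sgn}(\sigma)\,\partial_{\sigma(1)}h_\sigma.\tag{4}$$
To see this, expand the right side by the product rule. The terms in which $\partial_{\sigma(1)}$ falls on $g_1$ add up to the determinant. For each $i\ge2$, the terms containing $\partial_{\sigma(1)}\partial_{\sigma(i)}g_i$ cancel in pairs, because exchanging the values $\sigma(1)$ and $\sigma(i)$ preserves the product and reverses the sign.

Fix $\sigma$ and let $k=\sigma(1)$. Integrating first in $t_k$ gives
$$\int_Q\partial_kh_\sigma=\int_{F_k^1}h_\sigma-\int_{F_k^0}h_\sigma.\tag{5}$$

- If $k\neq1$, then $h_\sigma$ contains the factor $\partial_{\sigma(k)}g_k$, and $\sigma(k)\ne\sigma(1)=k$. This factor is a derivative along the faces $F_k^0$ and $F_k^1$, on each of which $g_k$ is constant. So (5) is zero.
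- If $k=1$, then (5) equals $\int_{F_1^1}\prod_{i\ge2}\partial_{\sigma(i)}g_i$, because $g_1=0$ on $F_1^0$ and $g_1=1$ on $F_1^1$.

Summing with signs as in (4), we obtain
$$\int_Q\det[\partial_kg_i]_{i,k=1}^d=\int_{F_1^1}\det[\partial_kg_i]_{i,k=2}^d .$$
The functions $g_i(1,t_2,\dots,t_d)$, $2\le i\le d$, satisfy the hypothesis of the lemma in dimension $d-1$. Hence the right side is $1$. ∎

## Appendix C: Proof of Lemma 2

The case $n=0$ is trivial, so let $n\ge1$ and suppose the conclusion fails. By compactness, there is $\delta>0$ such that $\mathbf f(F_i^0)$ and $\mathbf f(F_i^1)$ are at distance at least $3\delta$ for every $i$. Choose a polynomial map $\mathbf p:\mathbb R^d\to\mathbb R^n$ with $\|\mathbf p-\mathbf f\|\le\delta$ on $Q$. Then $\mathbf p(F_i^0)$ and $\mathbf p(F_i^1)$ are at distance at least $\delta$.

For each $i$, take a smooth function $\phi_i:\mathbb R^n\to\mathbb R$ equal to $0$ on $\mathbf p(F_i^0)$ and to $1$ on $\mathbf p(F_i^1)$. For example, convolve the indicator function of the $\delta/2$-neighborhood of $\mathbf p(F_i^1)$ with a smooth probability density supported in $\{\mathbf z:\|\mathbf z\|\le\delta/3\}$.

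The functions $g_i=\phi_i\circ\mathbf p$ satisfy the hypothesis of Lemma 1. By the chain rule, however, $[\partial_kg_i]$ is everywhere the product of a $d\times n$ matrix and an $n\times d$ matrix. Since $n<d$, its determinant vanishes identically, which contradicts (3). ∎

## Appendix D: Proof of Theorem 2

Choose $\mathbf c\in\mathcal U$ and $r_0>0$ with $\mathbf c+[-r_0,r_0]^D\subset\mathcal U$. For $0<r\le r_0$, the map $\boldsymbol\Psi$ is continuous on the cube $C_r=\mathbf c+[-r,r]^D$, by (P1) and Assumption 3. After rescaling $C_r$ to $Q$, Lemma 2 with $d=D$ and $n=\lambda$ gives points $\boldsymbol\theta_r$ and $\boldsymbol\theta_r'$ on opposite faces of $C_r$ with $\boldsymbol\Psi(\boldsymbol\theta_r)=\boldsymbol\Psi(\boldsymbol\theta_r')$.

These points are distinct, and by (P2) and (1) they are observationally equivalent. The cubes $C_r$ have pairwise disjoint boundaries, so $\{\boldsymbol\theta_r:0<r\le r_0\}$ is an uncountable set of nonidentifiable points in $\mathcal U$. Assumption 1 provides at least one such $\mathcal U$, so $\boldsymbol\Theta$ is not identifiable. ∎

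## Appendix E: Proof of Theorem 3

Appendices A and D use only the length of $\boldsymbol\Psi$ and the properties (P1) and (P2). It suffices to give a vector of length $\lambda'$ with these properties.

In case (a), keep only the entries of $\boldsymbol\Psi$ that belong to sensors in $\mathcal R$. Sensors in one class have the same cell probabilities, so both properties persist.

In case (b), list the probabilities $\Pr(u_{jl}=r\mid\boldsymbol\theta)$ for all $j$, $l$ and $1\le r<R_{jl}$. Each is a sum of cell probabilities, which gives (P1). The omitted value $\Pr(u_{jl}=R_{jl}\mid\boldsymbol\theta)$ is one minus the sum of the listed values for $(j,l)$. By independence,
$$q_j^{(\mathbf s)}(\boldsymbol\theta)=\prod_{l=1}^{L_j}\Pr(u_{jl}=s_l\mid\boldsymbol\theta),$$
which gives (P2).

In case (c), use the list from case (b) and keep only the pairs $(j,l)\in\mathcal R$. Every removed entry equals a retained one, so both properties persist. ∎
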